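# One Trajectory and One Tax: Reconstructing Private States in High-Precision Encrypted Average Consensus with Random Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the average consensus protocol of Teranishi, Kogiso, and Tanaka, the edge weights are secret, and each agent learns its own trajectory and its own tax. We ask what these two outputs reveal. We fix a network of $N$ agents that is connected by its two-way links. The initial states and the weights, which are multiples of $1/B$, are drawn uniformly at random, and $B\to\infty$. If states are not rounded, then with probability tending to one, a single run of $n\ge N$ rounds shows one semi-honest agent all initial states and weights, up to an automorphism of the underlying graph. The only exception concerns triples of adjacent twins from which the observer receives no message, and on two-way networks this exception cannot be removed. If states are rounded, $O(N^4\log B+\log n)$ bits of precision suffice for a reconstruction in polynomial time, for each fixed network and failure probability. The tax can be essential. On complete digraphs with $N\ge5$ and random balanced weights, any attempt to recover another agent's state exactly without the tax fails with probability tending to one.

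## I. Introduction

In average consensus, agents compute the mean of their initial states by repeatedly mixing their states with those of their neighbors [1]. An agent may want to bias the result or to learn the states of others. Teranishi, Kogiso, and Tanaka [2] proposed one protocol against both threats. It charges a Groves-type tax to discourage manipulation, and it uses homomorphic encryption and secret sharing to hide individual messages and weights. Their privacy theorem concerns what a small coalition learns beyond its inputs and outputs. Those outputs include each member's whole trajectory and its tax, and the theorem does not say how much they disclose.

When the weights are known, disclosure by a trajectory is a matter of observability [3]. El Mrini, Cyffers, and Bellet [4] turned this into an attack that reaches distant agents and survives secure aggregation, assuming that the attacker knows the mixing matrix. Dekker, Erkin, and Conti [5] studied the reconstruction of neighbors' values from overlapping sums. Keeping the weights secret, as in [2], [6], is a natural defense. The closest attack on this defense that we know is by Yu, Ji, Bjerva, and Li [7]. Their corrupted nodes use lattice methods to factor a matrix of observed aggregates into mixing weights and model vectors, while the weights among honest nodes stay hidden. In our problem, a single passive observer sees one scalar per round and must identify the distant weights as well.

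Our tools come from the spectral characterization of graphs. Wang and Xu [8] reduced generalized cospectrality to similarity by a rational orthogonal matrix. A prime in the denominator of such a matrix yields an invariant isotropic subspace modulo that prime (see Wang and Yu [9]), and we borrow this idea. Van Werde [10] estimated cospectrality probabilities at bounded denominator for random symmetric integer matrices. A preprint of Xiang [11] shows that almost all graphs are determined by their generalized spectrum. These two works concern matrices with independent entries on or above the diagonal. We need to control all denominators for Laplacians on a prescribed, possibly sparse, graph.

Counting real parameters suggests that the outputs are harmless. A trajectory of any length is described by at most $2N$ numbers and the tax adds one, whereas there may be about $N^2$ secret weights. However, encryption requires the weights to be rational. We show that the single number given by the tax then determines an entire inner product. Our results hold for a fixed network connected by its two-way links, with uniformly random inputs, as the weight grid becomes fine.

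1) Without state rounding, one agent's outputs determine all states and weights up to a graph automorphism, except at certain triples of twins. On two-way networks, the list of exceptions is exact (Theorem 1).

2) With sufficiently fine state rounding, the reconstruction takes polynomial time and requires no integer factoring (Theorem 2).

3) On complete digraphs with $N\ge5$ and balanced weights, the unrounded trajectory alone does not allow exact recovery of any other state, except with vanishing probability (Theorem 3). On these networks, exact recovery is thus made possible by the tax.

Section II fixes the model, and Section III collects the arithmetic tools. Section IV determines what the outputs reveal. Section V gives the algorithm, and Section VI treats consensus without the tax. Examples and conclusions follow in Sections VII and VIII.

## II. Problem Setting

Let $G=(V,E)$ be a strongly connected loopless digraph on $V=\{1,\dots,N\}$, $N\ge3$, where $(i,j)\in E$ means that $i$ receives from $j$. A link is *two-way* if both $(i,j)$ and $(j,i)$ lie in $E$. Let $\bar G$ be the underlying undirected graph. We write $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or operator norm.

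*a) Computation model.* The weights $w_{ij}$ in [2] are integer multiples of a public unit, which we write as $1/B$ with $B\in\mathbb N$. They are positive on $E$, and $w_{ii}=-\sum_{j\ne i}w_{ij}$. Put
$$L=-B[w_{ij}],\qquad W=I-L/B .$$
In the *balanced model*, $\mathcal L$ is the space of real matrices with zero row and column sums whose off-diagonal entries vanish outside $E$. If all links are two-way, we also allow the *symmetric model*, in which $\mathcal L$ consists of the symmetric such matrices. In either model, the admissible weights form the set
$$\mathcal W_B=\{L\in\mathcal L\cap\mathbb Z^{N\times N}: L_{ij}<0\text{ for }(i,j)\in E,\ L_{ii}<B\text{ for } i\in V\}.$$

Let $\theta$ be the vector of initial states, and let $\langle\cdot\rangle$ denote rounding to the nearest multiple of $\Delta_x$. As in [2], the plaintext modulus is assumed large enough to prevent overflow. The protocol starts from $x(0)=\theta$ and computes
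$$x_i(k+1)=(1+w_{ii})x_i(k)+\sum_{j\ne i}w_{ij}\langle x_j(k)\rangle,\qquad t_i=\sum_{j\ne i}\big\langle (x_j(n)-\theta_j)^2\big\rangle ,\tag{1}$$
where $t_i$ is the tax of agent $i$. We write $\Delta_x=0$ for the case without rounding, which is the idealization analyzed in [2].

*b) Security model.* One agent $o$, the *observer*, follows the protocol and colludes with nobody. It knows $G$, $B$, $n$, $\Delta_x$, and its *record*
$$\big(e_o^\top L,\ x_o(0),\dots,x_o(n),\ t_o\big).$$
The record belongs to its input and output in the ideal functionality of [2, Theorem 1]. Our results therefore do not contradict that theorem, and they do not depend on the cryptosystem. The protocol also announces the decision $\langle x_1(n)\rangle$. We do not use it, and it adds nothing to the record when $o=1$.

**Assumption 1.**
- The two-way links form a connected graph on $V$.
- The number of rounds satisfies $n\ge N$.
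- $L$ is uniform on $\mathcal W_B$, and $\theta$ is independent of $L$ and uniform on $[0,1]^N$.

Throughout, $G$ and $o$ are fixed and $B\to\infty$, while $n$ may depend on $B$. Implied constants may depend on $G$, except those in exponents of $B$, which are absolute.

Let $P$ consist of $o$ and all $j$ with $(o,j)\in E$. Two agents are *twins* if they have the same closed neighborhood in $\bar G$. In particular, distinct twins are adjacent.

**Definition 1.** An agent is *sheltered* if it is one of three distinct twins outside $P$. A pair $(L',\theta')$ *matches* $(L,\theta)$ if some automorphism $\sigma$ of $\bar G$ fixes $P$ pointwise and satisfies
$$\theta'_{\sigma(i)}=\theta_i,\qquad L'_{\sigma(i)\sigma(j)}=L_{ij}\qquad\text{for all unsheltered } i,j .$$

The observer's goal is to find a matching pair. A relabeling must be allowed, since an automorphism of $G$ that fixes $P$ pointwise does not change the record.

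We will use one elementary estimate. For $L\in\mathcal W_B$, the matrix $W^\top W$ is symmetric and doubly stochastic, and its entries on the edges of $\bar G$ are at least $B^{-2}$. Hence, for $v\perp\mathbf 1$,
$$\|v\|^2-\|Wv\|^2\ \ge\ B^{-2}\sum_{ij\in E(\bar G)}(v_i-v_j)^2\ \ge\ c_GB^{-2}\|v\|^2\tag{2}$$
with $c_G>0$. Since $W$ preserves $\mathbf 1^\perp$, it follows that $0$ is a simple eigenvalue of $L$ and that $I-W^n$ has range $\mathbf 1^\perp$.

## III. Geometric Sieve and Lattice Reduction

### A. Geometric sieve

Let $\mu=\dim\mathcal L$. The integer matrices in $\mathcal L$ form a lattice isomorphic to $\mathbb Z^\mu$. The set $\mathcal W_B$ consists of the lattice points in $B\Omega$, where $\Omega\subset\mathcal L$ is a bounded open polytope. This polytope is nonempty because every arc lies on a directed cycle, of length two in the symmetric model. Thus $|\mathcal W_B|$ has order $B^\mu$. Moreover, $L/B$ and the residue of $L$ modulo any fixed integer are asymptotically uniform and independent.

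**Lemma 1.** Let $f,f_1,\dots,f_s$ be integer polynomials in the entries of $L$, and let $L$ be uniform on $\mathcal W_B$.

(a) If $f$ is not identically zero on $\mathcal L$, then for each prime $p$,
$$\lim_{k\to\infty}\limsup_{B\to\infty}\Pr[p^k\mid f(L)]=0.$$
In particular, $\Pr[f(L)=0]\to0$.

(b) If the common zero set of $f_1,\dots,f_s$ has codimension at least two in $\mathcal L\otimes\mathbb C$, then
$$\lim_{M\to\infty}\limsup_{B\to\infty}\Pr[\text{some prime }p>M\text{ divides every }f_i(L)]=0 .$$

*Proof.* By equidistribution, the limit in (a) is the Haar measure of the zero set of $f$ in $\mathbb Z_p^\mu$, which is zero. Part (b) is Ekedahl's sieve [12]; see [13, Theorem 3.3] for a quantitative form. ∎

### B. Integer relations

The LLL algorithm [14] finds, in polynomial time, a nonzero vector in a lattice of rank $r+1$ that is at most $2^{r/2}$ times as long as a shortest one. Its use for finding integer relations is standard, and we need the following form.

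**Lemma 2.** For each $r$ there is a constant $c_r$ with the following property. Let $\xi=(\xi_0,\dots,\xi_r)\in\mathbb R^{r+1}$ satisfy $a^\top\xi=0$, where $a\in\mathbb Z^{r+1}$, $a_0\ne0$, and $\|a\|\le A$. Let $\eta>0$ be rational, and suppose that
$$\Big|\sum_{k=1}^r b_k\xi_k\Big|>c_rA^2\eta\quad\text{for all } b\in\mathbb Z^r\text{ with }0<\|b\|\le c_rA^2 .\tag{3}$$
Then $a/a_0$ can be computed in polynomial time from $\eta$ and any rationals $\hat\xi_k$ with $|\hat\xi_k-\xi_k|\le\eta$.

*Proof.* Consider the lattice of vectors $(c,\sum_kc_k\lfloor\hat\xi_k/\eta\rceil)$ with $c\in\mathbb Z^{r+1}$. The last coordinate differs from $c^\top\xi/\eta$ by at most $\frac32\|c\|_1$. Thus $c=a$ gives a vector of length $O_r(A)$, and LLL returns $c\ne0$ with $\|c\|=O_r(A)$ and $|c^\top\xi|=O_r(A\eta)$. The vector $b=a_0c-c_0a$ has $b_0=0$, $\|b\|=O_r(A^2)$, and $|b^\top\xi|=O_r(A^2\eta)$. For large $c_r$, (3) forces $b=0$, so $c/c_0=a/a_0$. ∎

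To verify (3), we use a consequence of the Carbery–Wright inequality [15]. If a polynomial $f$ of degree at most two has a coefficient of absolute value at least $\gamma$, and $\theta$ is uniform on $[0,1]^N$, then
$$\Pr[|f(\theta)|\le\tau]=O\big((\tau/\gamma)^{1/2}\big).\tag{4}$$

## IV. Information Revealed by the Trajectory and the Tax

In this section $\Delta_x=0$, so $x(k)=W^k\theta$. For $n\ge N$, the record determines
$$y_k:=e_o^\top L^k\theta=B^k\sum_{l=0}^k(-1)^l\binom kl x_o(l)\qquad(0\le k\le N),\tag{5}$$
$$u:=\|(I-W^n)\theta\|^2=t_o+(x_o(n)-x_o(0))^2 .\tag{6}$$
Let $Y$ be the integer matrix with rows $e_o^\top L^k$, $0\le k<N$. Then $y:=(y_0,\dots,y_{N-1})^\top=Y\theta$.

An *explanation* is a pair $(L',\theta')\in\mathcal W_B\times\mathbb R^N$ that produces the same record as $(L,\theta)$. Let $\mathcal Q(L)$ be the set of rational orthogonal matrices $Q$ such that
$$Q\mathbf 1=\mathbf 1,\qquad Qe_o=e_o,\qquad QLQ^\top\in\mathcal W_B,\qquad e_o^\top QLQ^\top=e_o^\top L .$$
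Call $\theta$ *generic* if no nonzero rational polynomial of degree at most two vanishes at it. Almost every $\theta$ is generic.

**Proposition 1.** Let $G$ be any strongly connected digraph, $n\ge N$, and $L\in\mathcal W_B$. For each $Q\in\mathcal Q(L)$, the pair $(QLQ^\top,Q\theta)$ is an explanation. If $Y$ is invertible and $\theta$ is generic, there are no other explanations.

*Proof.* The first claim follows from $x_o(k)=e_o^\top W^k\theta$ and (6).

Conversely, let $(L',\theta')$ be an explanation, with associated matrices $W'$ and $Y'$. By (5),
$$Y'\theta'=Y\theta,\qquad Y'L'\theta'=YL\theta.$$
If $Y'$ were singular, a nonzero rational left null vector $a$ would give $a^\top Y\theta=0$, contrary to genericity. So $\theta'=Q\theta$ for the rational matrix $Q=Y'^{-1}Y$. The second identity becomes $(L'Q-QL)\theta=0$, and genericity gives $L'Q=QL$. Comparing first rows in $Y'Q=Y$ gives $e_o^\top Q=e_o^\top$. Also $Y\mathbf 1=Y'\mathbf 1$, so $Q\mathbf 1=\mathbf 1$.

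Now $Q(I-W^n)=(I-W'^n)Q$, so $Q$ preserves $\mathbf 1^\perp$. By (6), the rational quadratic form
$$v\mapsto\|Q(I-W^n)v\|^2-\|(I-W^n)v\|^2$$
vanishes at $\theta$, and hence everywhere. Thus $Q$ is an isometry on $\mathbf 1^\perp$. Since it also fixes $\mathbf 1$, it is orthogonal, and $Q\in\mathcal Q(L)$. ∎

The trajectory therefore fixes the network up to rational similarity, and the tax makes the similarity orthogonal. We next bound the denominators of $Q$. Let $\mathcal S$ be the real span of the matrices $(e_i-e_j)(e_i-e_j)^\top$ over the edges $ij$ of $\bar G$.

**Lemma 3.** Let $\bar G$ be any connected graph on $V$. In $\mathcal S\otimes\mathbb C$, the matrices that have an eigenvector $v$ with $v_o=0$ form a set of codimension at least one. Those that have an eigenvector with $v_o=0$ and $v^\top v=0$ form a set of codimension at least two.

*Proof.* A nonzero $v$ with $v_o=0$ is nonconstant, so the set $F$ of edges $ij$ with $v_i\ne v_j$ is nonempty. It suffices to treat each $F$ separately. Define
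$$Z=\operatorname{span}_{\mathbb C}\{e_i-e_j:ij\in F\},\qquad X=\{v\in\mathbb C^N:v_o=0,\ v_i=v_j\text{ for all edges }ij\notin F\},$$
and let $\rho=\dim Z$. For a fixed $v$ with edge set $F$, the linear map $H\mapsto Hv$ sends $\mathcal S\otimes\mathbb C$ onto $Z$. Hence, for fixed $v$ and $\lambda$, the set of $H$ with $Hv=\lambda v$ is empty or has codimension $\rho$. It remains to show that the possible pairs $([v],\lambda)$, with $v$ taken up to scale, have dimension at most $\rho-1$, and at most $\rho-2$ when $v^\top v=0$.

Suppose $\lambda=0$. A vector of $X$ that annihilates $Z$ is constant along every edge and vanishes at $o$, so it is zero. Thus $\dim X\le\rho$, and $[v]$ ranges over a set of dimension at most $\rho-1$.

Suppose $\lambda\ne0$, so that $v\in X\cap Z$. Take a component of $(V,F)$ with at least two vertices. If it contains $o$, let $i=o$. Otherwise, let $i$ be a vertex of it that has a neighbor outside it. For any other vertex $i'$ of the component, $e_i-e_{i'}$ lies in $Z\setminus X$. Hence $\dim(X\cap Z)\le\rho-1$, and the pairs $([v],\lambda)$ again have dimension at most $\rho-1$.

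Both $X$ and $X\cap Z$ are spanned by real vectors. So $v^\top v$ does not vanish identically on either of them, unless that space is zero. Imposing $v^\top v=0$ therefore lowers each bound by one. ∎

From now on, let
$$H=L+L^\top,\qquad K=[\,e_o\ \ He_o\ \cdots\ H^{N-1}e_o\,],\qquad D=\det K .$$
Under Assumption 1, the map $L\mapsto H$ sends $\mathcal L$ onto $\mathcal S$. Indeed, the generator of $\mathcal S$ for a two-way link already lies in $\mathcal L$. A one-way arc can be closed into a directed cycle by two-way links, and the Laplacian of that cycle maps to the sum of the generators along it.

Write $\nu_p$ for the $p$-adic valuation and $\mathbb Z_{(p)}$ for the ring of rationals with denominator prime to $p$.

**Definition 2.** A prime $p$ is *good* for $L$ if $H$ has no eigenvector $v$ over $\overline{\mathbb F}_p$ with $v_o=0$ and $v^\top v=0$. For $\ell\in\mathbb N$, the matrix $L$ is *$\ell$-regular* if
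- $Y$ and $K$ are invertible,
- every prime $p\nmid\ell$ is good, and
- $\nu_p(D)\le\nu_p(\ell)$ for every prime $p\mid\ell$.

**Lemma 4.** Under Assumption 1, for every $\varepsilon>0$ there is an $\ell$ such that, for all large $B$, the matrix $L$ is $\ell$-regular with probability at least $1-\varepsilon$.

*Proof.* By Lemma 3 and the eigenvector test for observability, $D$ is not identically zero on $\mathcal L$. The same holds for $\det Y$, by Lemma 3 applied to the graph of two-way links, whose symmetric Laplacians lie in $\mathcal L$. By Lemma 1(a), both determinants are nonzero with probability tending to one.

The equations $v_o=0$, $v^\top v=0$, and $(Hv)_iv_j=(Hv)_jv_i$ for all $i,j$ are homogeneous in $v$ and have integer coefficients. By elimination theory over $\mathbb Z$, there are integer polynomials $f_1,\dots,f_s$ in the entries of $L$ such that, over any algebraically closed field, these equations have a nonzero solution exactly when all $f_i$ vanish. By Lemma 3 and the surjectivity of $L\mapsto H$, their common zero set in $\mathcal L\otimes\mathbb C$ has codimension at least two.

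Lemma 1(b) gives an $M$ such that, for large $B$, all primes $p>M$ are good with probability at least $1-\varepsilon/3$. Lemma 1(a) gives a $k\ge1$ such that, for large $B$, we have $\nu_p(D)\le k$ for all $p\le M$ with probability at least $1-\varepsilon/3$. Take $\ell=\prod_{p\le M}p^k$. ∎

The next lemma adapts the isotropy argument of [8], [9]. It allows inner products to have one factor $p$ in the denominator, which will be needed in Section V.

**Lemma 5.** Let $p$ be good, and let $\Lambda\subset\mathbb Q^N$ be a finitely generated $\mathbb Z_{(p)}$-module with $H\Lambda\subset\Lambda$. If $v_o\in\mathbb Z_{(p)}$ and $p\,v^\top v'\in\mathbb Z_{(p)}$ for all $v,v'\in\Lambda$, then $\Lambda\subset\mathbb Z_{(p)}^N$.

*Proof.* Otherwise, let $k\ge1$ be minimal with $p^k\Lambda\subset\mathbb Z_{(p)}^N$. The image of $p^k\Lambda$ in $\mathbb F_p^N$ is a nonzero $H$-invariant subspace. The coordinate $v_o$ vanishes on it. So does the inner product, since $2k-1\ge1$. Over $\overline{\mathbb F}_p$ this subspace contains an eigenvector of $H$, which contradicts goodness. ∎

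Once the denominators are bounded, only finitely many $Q$ remain. Those that work for a non-negligible share of the weights must preserve all of $\mathcal L$, and we now classify them.

**Lemma 6.** Under Assumption 1, let $Q$ be an orthogonal matrix that fixes $\mathbf 1$ and $e_o$. Suppose that $QLQ^\top\in\mathcal L$ and $e_o^\top QLQ^\top=e_o^\top L$ for all $L\in\mathcal L$. Then some automorphism $\sigma$ of $\bar G$ fixes $P$ pointwise and satisfies $Qe_i=e_{\sigma(i)}$ for every unsheltered $i$.

*Proof.* For $(o,j)\in E$, take for $L$ the Laplacian of a directed cycle through this arc, of length two in the symmetric model. Its row $o$ is $(e_o-e_j)^\top$, so $Q$ fixes $e_o-e_j$. Hence $Q$ fixes $e_j$ for all $j\in P$.

Since $L\mapsto L+L^\top$ is onto $\mathcal S$, we have $Q\mathcal SQ^\top=\mathcal S$. For $C\subset V$, let $\mathbb R^C$ be the coordinate subspace, $\Pi_C$ the projection onto it, and $\mathbb R^C_0=\mathbb R^C\cap\mathbf 1^\perp$. A matrix $vv^\top$ lies in $\mathcal S$ exactly when $v\perp\mathbf 1$ and the support of $v$ is a clique. Thus $Q$ preserves the union of the subspaces $\mathbb R_0^C$ over all maximal cliques $C$. None of these subspaces contains another, so $Q$ permutes them. Write $Q\mathbb R_0^C=\mathbb R_0^{\pi(C)}$, and note that $|\pi(C)|=|C|$.

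We claim that $Q\mathbb R^C=\mathbb R^{\pi(C)}$ for every maximal clique $C$. It suffices to find one $i\in C$ with $Qe_i\in\mathbb R^{\pi(C)}$. If $o\in C$, then $e_o$ is not orthogonal to $\mathbb R_0^C$, and hence not to $\mathbb R_0^{\pi(C)}$. So $o\in\pi(C)$, and $i=o$ works. Next, suppose that the claim holds for $C$ and that another maximal clique $C'$ meets $C$. Choose $i\in C\cap C'$ and $j\in C'\setminus C$. Then
$$Qe_i=Q\Pi_C(e_i-e_j)=\Pi_{\pi(C)}Q(e_i-e_j)\in\mathbb R^{\pi(C')} .$$
The claim follows because $\bar G$ is connected.

Two vertices are twins exactly when they lie in the same maximal cliques. For a twin class $S$, therefore,
$$\Pi_S=\prod_{C\supset S}\Pi_C\prod_{C\not\supset S}(I-\Pi_C).$$
By the claim, $Q\Pi_SQ^\top=\Pi_{S'}$, where $S'$ is the twin class lying in exactly the cliques $\pi(C)$ with $C\supset S$. Any permutation $\sigma$ of $V$ with $\sigma(S)=S'$ for all $S$ maps each $C$ to $\pi(C)$, so it is an automorphism.

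Since $Q$ fixes $e_j$ for $j\in P$, we have $S\cap P=S'\cap P$. Moreover, $Q$ maps $\mathbb R^{S\setminus P}$ isometrically onto $\mathbb R^{S'\setminus P}$ and takes the all-ones vector of the first space to that of the second. In dimension at most two, such an isometry takes coordinate vectors to coordinate vectors. Define $\sigma$ accordingly when $|S\setminus P|\le2$, as the identity on $P$, and as any bijection $S\setminus P\to S'\setminus P$ otherwise. ∎

**Proposition 2.** Under Assumption 1, with probability tending to one, $Y$ is invertible and every $Q\in\mathcal Q(L)$ satisfies the conclusion of Lemma 6. In that event, $(QLQ^\top,Q\theta)$ matches $(L,\theta)$ for every $Q\in\mathcal Q(L)$.

*Proof.* Fix $\varepsilon>0$ and take $\ell$ from Lemma 4. Let $L$ be $\ell$-regular and $Q\in\mathcal Q(L)$. The matrix $H'=QHQ^\top$ is integral. For $p\nmid\ell$, Lemma 5 applies to $Q^\top\mathbb Z_{(p)}^N$ and shows that $Q$ has entries in $\mathbb Z_{(p)}$. The columns of $QK$ are the integer vectors $H'^ke_o$, so $DQ=QK\operatorname{adj}K$ is integral. Since $\nu_p(D)\le\nu_p(\ell)$ for $p\mid\ell$, these two facts show that $\ell Q$ is integral.

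Only finitely many orthogonal matrices $Q$ have $\ell Q$ integral. For each of them, the conditions $QLQ^\top\in\mathcal L$ and $e_o^\top QLQ^\top=e_o^\top L$ define a rational subspace of $\mathcal L$. By Lemma 1(a), with probability tending to one, $L$ avoids all of these subspaces that are proper. Then Lemma 6 applies to every $Q\in\mathcal Q(L)$. The failure probability is at most $\varepsilon+o(1)$, and $\varepsilon$ was arbitrary. ∎

**Theorem 1.** Let Assumption 1 hold, let $\Delta_x=0$, and let $B\to\infty$ with $G$ fixed.

(a) With probability tending to one, every explanation of the record matches $(L,\theta)$.

(b) Suppose that all links are two-way and that agent $j$ is sheltered. With probability bounded away from zero, there is an explanation $(L',\theta')\in\mathcal W_B\times[0,1]^N$ in which no state is within $1/10$ of $\theta_j$.

*Proof.* Part (a) follows from Propositions 1 and 2, since $\theta$ is almost surely generic.

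For (b), let $S$ be a set of three twins outside $P$ that contains $j$. Let $Q$ act as $\frac23\mathbf 1\mathbf 1^\top-I$ on $\mathbb R^S$ and as the identity elsewhere. This is the switching matrix of Godsil and McKay [16]. It is orthogonal and fixes $\mathbf 1$ and all $e_i$ with $i\in P$. The set $S$ is a clique, and every other vertex is adjacent to all of $S$ or to none of it. Hence conjugation by $Q$ preserves $\mathcal L$ and leaves row $o$ unchanged. It also fixes the Laplacian $L_0\in\Omega$ of $\bar G$ with all weights equal to $1/N$.

Consequently, $Q\in\mathcal Q(L)$ whenever $L\equiv0\pmod 9$ and $L/B$ lies in a small fixed neighborhood of $L_0$. Suppose also that $\theta_j$ is within $0.01$ of $0.9$ and that all other states are within $0.01$ of $0.3$. Then all entries of $Q\theta$ lie in $[0,0.72]$. The joint probability of these conditions tends to a positive limit, and $(QLQ^\top,Q\theta)$ is the required explanation. ∎

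The two pairs in part (b) have the same prior density, so the record does not favor either one.

**Remark 1.** Theorem 1(a) depends on the weights being rational. Consider real weights on a complete graph with $N\ge5$. Every small rotation $Q$ that fixes $\mathbf 1$, $e_o$, and $L^\top e_o$ preserves admissibility and the record. There is then a continuum of explanations, even with the tax.

## V. Reconstruction from Quantized Outputs

Searching through $\mathcal W_B$ takes time exponential in $\log B$, and the actual protocol rounds the states. This section removes both obstacles. Integer relations will give the observer $L$, $e_o$, and the inner product in an unknown rational coordinate system. What is missing is the standard basis.

The observer can compute the lattice $R=K\mathbb Z^N$ and its dual $R^*$, which satisfy $R\subset\mathbb Z^N\subset R^*$. We show that at every good prime, $\mathbb Z^N$ lies exactly halfway between them. The middle of two lattices is a known construction; see Serre [17].

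**Lemma 7.** Let $L$ be $\ell$-regular. Let $U_1K^\top KU_2=\operatorname{diag}(s_1,\dots,s_N)$ be a Smith normal form, with $U_1,U_2$ unimodular and $s_i>0$. Let $r_i$ be the columns of $KU_2$. Then the largest divisor of $s_i$ coprime to $\ell$ is a square $m_i^2$, and the lattice $\Lambda_0$ with basis $r_1/m_1,\dots,r_N/m_N$ satisfies
$$\ell\,\mathbb Z^N\subset\Lambda_0\subset\mathbb Z^N .$$

*Proof.* The vectors $r_i$ form a basis of $R$, and the vectors $r_i/s_i$ form a basis of $R^*=K(K^\top K)^{-1}\mathbb Z^N$. The lattice $R$ is $H$-invariant by the Cayley–Hamilton theorem. So is $R^*$, because $H$ is symmetric.

Fix a prime $p\nmid\ell$, and put $a_i=\nu_p(s_i)$ and $\alpha_i=\lceil a_i/2\rceil$. Let $\Lambda$ be the $\mathbb Z_{(p)}$-span of the vectors $p^{-\alpha_i}r_i$. We check the hypotheses of Lemma 5.

- Write $Hr_j=\sum_ih_{ij}r_i$. Invariance of $R$ and $R^*$ gives $\nu_p(h_{ij})\ge\max(0,a_j-a_i)\ge\alpha_j-\alpha_i$. Hence $H\Lambda\subset\Lambda$.
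- Since $e_o\in R$, the integer $e_o^\top r_i$ is divisible by $s_i$. As $\alpha_i\le a_i$, we get $v_o\in\mathbb Z_{(p)}$ for all $v\in\Lambda$.
- The integer $r_i^\top r_j$ is divisible by both $s_i$ and $s_j$, and $\max(a_i,a_j)-\alpha_i-\alpha_j\ge-1$. Hence $p\,v^\top v'\in\mathbb Z_{(p)}$ for all $v,v'\in\Lambda$.

Lemma 5 gives $\Lambda\subset\mathbb Z_{(p)}^N$. Since $\prod_is_i=D^2$, the determinant of the vectors $p^{-\alpha_i}r_i$ has valuation $\sum_i(a_i/2-\alpha_i)$. This sum must be nonnegative, while each term is at most zero. So every $a_i$ is even and $\Lambda=\mathbb Z_{(p)}^N$.

This proves the first assertion and shows that $\Lambda_0$ agrees with $\mathbb Z^N$ at every $p\nmid\ell$. At a prime $p\mid\ell$, the lattice $\Lambda_0$ agrees with $R$. The inclusions at $p$ then follow from $D\mathbb Z^N\subset R\subset\mathbb Z^N$ and $\nu_p(D)\le\nu_p(\ell)$. ∎

Write the characteristic polynomial of $L$ as $\chi(s)=s\,g(s)$, and let $\tilde L=YLY^{-1}$. This is the companion matrix of $\chi$. The matrix $g(L)$ vanishes on $\mathbf 1^\perp$, so $g(L)/g(0)=\mathbf 1\mathbf 1^\top/N$. Define
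$$\phi(s)=1-(1-s/B)^n+\frac{g(s)}{g(0)},\qquad \Phi=\phi(L)=I-W^n+\frac{\mathbf 1\mathbf 1^\top}{N},\qquad \Gamma=YY^\top .$$
By (2), we have $\|\Phi\|\le2$ and $\|\Phi^{-1}\|=O(B^2)$, uniformly in $n$. Once $\chi$ is known, the vector $y$ determines both the mean $\bar\theta=e_o^\top g(L)\theta/g(0)$ and the vector $z=Y\Phi\theta=\phi(\tilde L)y$. Evaluating $\|\Phi\theta\|^2$ in two ways gives
$$\det\Gamma\cdot(u+N\bar\theta^2)=z^\top(\operatorname{adj}\Gamma)\,z .\tag{7}$$
This is an integer relation between $u+N\bar\theta^2$ and the products $z_kz_l$, $k\le l$, and its coefficients determine $\Gamma^{-1}$.

Represent each vector $v$ by $Yv$. In these coordinates, the inner product has matrix $\Gamma^{-1}$, and $e_o$ is the first column of $\Gamma$. The operators $L$ and $L^\top$ become $\tilde L$ and $\Gamma\tilde L^\top\Gamma^{-1}$. Steps 4 and 5 below can therefore be carried out exactly, knowing only $\chi$ and $\Gamma$.

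**Algorithm 1 (Reconstruction with parameter $\ell$).**

1. Read the record to accuracy $\Delta_x$. Substitute it into the right-hand sides of (5) and (6) to obtain approximations $\hat y_0,\dots,\hat y_N,\hat u$.
2. Apply Lemma 2 to $(y_N,y_0,\dots,y_{N-1})$ to find the Cayley–Hamilton relation, and hence $\chi$.
3. Apply Lemma 2 to the relation (7) to find $\Gamma$.
4. Compute $\Lambda_0$ as in Lemma 7, and list its vectors of length $\ell$.
5. Among the listed vectors divided by $\ell$, find an orthonormal basis $q_1,\dots,q_N$ with $q_o=e_o$ such that $L'=[q_i^\top Lq_j]$ lies in $\mathcal W_B$ and has the known row $o$.
6. Output $L'$ and $\hat\theta_i=(Yq_i)^\top\Gamma^{-1}\hat y$ for $i\in V$.

**Theorem 2.** There is an absolute constant $\kappa$ with the following property. Fix $G$ and $\varepsilon>0$, and let Assumption 1 hold. Then there are $\ell$ and $B_0$ such that, whenever $B\ge B_0$, $1/\Delta_x\in\mathbb N$, and
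$$n\Delta_x\le B^{-\kappa N^4},$$
the following holds with probability at least $1-\varepsilon$. Algorithm 1 runs in time polynomial in $n$ and $\log(1/\Delta_x)$, and its output satisfies
$$\|\hat\theta-\theta'\|\le B^{\kappa N^2}\Delta_x$$
for some $\theta'$ such that $(L',\theta')$ matches $(L,\theta)$. The constants in the running time depend on $G$ and $\varepsilon$.

*Proof.* By Lemma 4 and Proposition 2, we can choose $\ell$ and $B_0$ so that, with probability at least $1-\varepsilon/2$, the matrix $L$ is $\ell$-regular and the event of Proposition 2 holds. Fix such an $L$. The symbols $y,u,z,\bar\theta$ keep their unrounded meanings. We absorb constants depending on $G$ into powers of $B$. Since $Y$ is an invertible integer matrix with entries $B^{O(N)}$, we have $\|Y^{-1}\|\le B^{O(N^2)}$.

*Rounding errors.* By (1), $x(k+1)$ differs from $Wx(k)$ by at most $\Delta_x/2$ in each coordinate. As $W$ is stochastic,
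$$\|x(k)-W^k\theta\|_\infty\le k\Delta_x/2.$$
Put $\delta=n\Delta_x$. Step 1 then gives $|\hat y_k-y_k|\le B^{O(N)}\Delta_x$ and $|\hat u-u|=O(\delta)$. We also have $\|\phi(\tilde L)\|=\|Y\Phi Y^{-1}\|\le B^{O(N^2)}$ and $|g(0)|\ge1$. Hence, once $\chi$ is known, all numbers used in Step 3 are available to accuracy $\eta=B^{O(N^2)}\delta$.

*Integer relations.* Both relations have integer coefficient vectors of norm at most $A=B^{O(N^2)}$, and both have $r\le N^2$. We verify (3) for a fixed $b\ne0$.

In Step 2, the sum in (3) is the linear form $b^\top Y\theta$, which has a nonzero integer coefficient. In Step 3, it is $z^\top M_bz$ for a symmetric matrix $M_b$ with $\|M_b\|\ge1/2$. As a quadratic form in $\theta$, it has matrix $(Y\Phi)^\top M_bY\Phi$, whose norm is at least
$$\tfrac12\|(Y\Phi)^{-1}\|^{-2}\ge B^{-O(N^2)}.$$
By (4), each $b$ violates (3) with probability at most $B^{O(N^2)}\delta^{1/2}$. There are $B^{O(N^4)}$ vectors $b$ to consider. So Steps 2 and 3 succeed except with probability $B^{O(N^4)}\delta^{1/2}$. This is at most $\varepsilon/2$ for a large absolute constant $\kappa$ and large $B_0$.

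*Standard basis.* The Smith form and its transformation matrices are computable in polynomial time [18]. The numbers $m_i$ are obtained by dividing out the primes of the fixed integer $\ell$ and taking square roots. By Lemma 7, all nonzero vectors of $\Lambda_0$ have length at least one. An LLL-reduced basis therefore has Gram–Schmidt lengths at least $2^{-N/2}$ and Gram–Schmidt coefficients at most $1/2$ in absolute value. In this basis, the coordinates of a vector of length $\ell$ are bounded in terms of $N$ and $\ell$. Thus Steps 4 and 5 examine a bounded number of candidates.

By Lemma 7, the list contains every $\ell e_i$, so the search in Step 5 succeeds. Let $Q$ have rows $q_i^\top$ for the basis found. Then $Q$ is rational and orthogonal, $Qe_o=e_o$, and $L'=QLQ^\top$. The vector $Q\mathbf 1$ lies in $\ker L'=\mathbb R\mathbf 1$ and has $o$th entry one, so $Q\mathbf 1=\mathbf 1$. Hence $Q\in\mathcal Q(L)$, and $(L',Q\theta)$ matches $(L,\theta)$. Finally, $\hat\theta=QY^{-1}\hat y$, which gives $\|\hat\theta-Q\theta\|\le B^{O(N^2)}\Delta_x$. ∎

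In [2], the quantization error is neglected on the ground that $\Delta_x$ can be taken arbitrarily small. Theorem 2 shows that this choice also affects privacy. Under Assumption 1 and for large $B$, a word length of $O(N^4\log B+\log n)$ bits already permits the reconstruction.

**Remark 2.** Theorems 1(a) and 2 remain true for any joint law of $(L,\theta)$ whose density relative to the uniform law is bounded independently of $B$. Such a change multiplies each failure probability by at most a constant.

## VI. Average Consensus without the Tax

One might suspect that rational weights alone cause the disclosure. On complete digraphs they do not. Here $P=V$, so by Theorem 1 the record determines $(L,\theta)$ uniquely with probability tending to one. Deleting the tax from the record has the following effect.

**Theorem 3.** Let $G$ be the complete digraph with $N\ge5$, in the balanced model. Let Assumption 1 hold with $\Delta_x=0$, and fix $j\ne o$. For each $B$, let $\hat\theta_j$ be any measurable function of $e_o^\top L$ and the entire trajectory $(x_o(k))_{k\ge0}$. Then $\Pr[\hat\theta_j=\theta_j]\to0$ as $B\to\infty$.

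*Proof.* Fix $\varepsilon>0$. Let $Y_W$ be the matrix with rows $e_o^\top W^k$, $0\le k<N$. Let $\Lambda_L$ be the lattice generated by the rows $e_o^\top L^k$ and $e_j^\top L^k$, $0\le k<N$.

*Typical weights.* Up to sign, $\det Y_W$ is the polynomial $\det Y$ evaluated at $L/B$, and this polynomial is nonzero by the proof of Lemma 4. So there is an $\eta>0$ such that, for large $B$, we have $|\det Y_W|\ge\eta$ with probability at least $1-\varepsilon$.

The index of $\Lambda_L$ in $\mathbb Z^N$ is the greatest common divisor of the maximal minors of its generating matrix. Over $\mathbb C$, these minors all vanish exactly when $Lv=\lambda v$ for some $\lambda$ and some $v\ne0$ with $v_o=v_j=0$. For such a $v$, the map $L\mapsto Lv$ is onto the $(N-1)$-dimensional space of vectors with zero sum. The possible pairs $([v],\lambda)$ satisfy $\lambda\mathbf 1^\top v=0$, so they form a set of dimension $N-3$. The common zero set of the minors thus has codimension at least two. By both parts of Lemma 1, there is an $\ell$ such that, for large $B$, we have $\ell\mathbb Z^N\subset\Lambda_L$ with probability at least $1-\varepsilon$. Call $L$ *typical* if it has both properties.

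*Classes.* Group the typical matrices by their row $o$ and their characteristic polynomial. There are $O(B^{N-1})$ possible rows. The coefficient of $s^{N-k}$ in $\chi$ is an integer of size $O(B^k)$, and the constant term is zero. Hence there are $O(B^{N-1+N(N-1)/2})$ classes.

Within a class, the Cayley–Hamilton theorem makes the trajectory a fixed function of $\zeta=Y_W\theta\in[0,1]^N$. So $\hat\theta_j=h(\zeta)$ for a function $h$ that depends only on the class. The true value is $\theta_j=a_L^\top\zeta$, where $a_L^\top=e_j^\top Y_W^{-1}$.

Suppose that $L$ and $L'$ lie in one class and that $a_L=a_{L'}$. Put $T=Y_{W'}^{-1}Y_W$. Since $W$ and $W'$ have the same companion matrix, $L'T=TL$. Also $e_o^\top T=e_o^\top$ and $e_j^\top T=a_L^\top Y_W=e_j^\top$. Right multiplication by $T$ therefore maps $\Lambda_{L'}$ onto $\Lambda_L$, so $\ell T$ is integral. Moreover, $\|T\|=O(1/\eta)$. It follows that at most $c=c(N,\ell,\eta)$ members of a class share the same vector $a_L$.

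*Counting.* Given a typical $L$, the density of $\zeta$ is at most $1/\eta$. For distinct vectors $a$, the sets $\{\zeta\in[0,1]^N:h(\zeta)=a^\top\zeta\}$ intersect in null sets. The conditional success probabilities of the members of one class therefore sum to at most $c/\eta$. Since $|\mathcal W_B|$ has order $B^{(N-1)^2}$,
$$\Pr[\hat\theta_j=\theta_j]\le2\varepsilon+\frac c\eta\,O\big(B^{-(N-1)(N-4)/2}\big).$$
Let $B\to\infty$ and then $\varepsilon\to0$. ∎

Theorem 3 concerns exact recovery. It does not exclude useful approximate estimates from the trajectory alone.

## VII. Examples

A sheltered triple has a neighbor outside itself, and the four agents form a clique. Hence a connected two-way network without a four-vertex clique has no sheltered agents. This covers trees, rings, square grids, and all bipartite networks. On these networks, Theorems 1 and 2 recover every state up to an automorphism, regardless of its distance from the observer.

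For an explicit sheltered triple, let $N=5$, $o=1$, and $B\ge23$. Join agent 1 to agent 2 only, and let agents $2,\dots,5$ form a clique. The table gives two symmetric weightings, scaled by $B$, together with initial states.

| | $Bw_{12}$ | $Bw_{23}$ | $Bw_{24}$ | $Bw_{25}$ | $Bw_{34}$ | $Bw_{35}$ | $Bw_{45}$ | $(\theta_3,\theta_4,\theta_5)$ |
|---|---|---|---|---|---|---|---|---|
| First | 1 | 4 | 4 | 13 | 5 | 1 | 2 | $(0.3,0.3,0.9)$ |
| Second | 1 | 10 | 10 | 1 | 1 | 3 | 4 | $(0.7,0.7,0.1)$ |

The two rows are related by the switching matrix on $\{3,4,5\}$. For any common $\theta_1,\theta_2$ and any $n$, they give agent 1 the same unrounded trajectory and the same tax. If the link between agents 2 and 5 is removed, no agent is sheltered. For random inputs and large $B$, the only ambiguity that is likely to remain is then the exchange of the labels 3 and 4.

## VIII. Conclusions

We determined what one agent can deduce from its trajectory and its tax in the protocol of [2], for random inputs on a fixed network connected by its two-way links. When the weight grid is fine and the state grid is much finer, these outputs reveal the states of all unsheltered agents and the weights among them, up to a graph automorphism. The reconstruction needs no deviation, no collusion, and no attack on the encryption. On complete digraphs with at least five agents and balanced weights, exact recovery is possible with the tax and fails without it.

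The results are asymptotic in $B$, and the running time is polynomial only for a fixed network. We claim nothing for coarse quantization, such as $\Delta_x=0.01$ in the simulations of [2], or for weights that are redrawn in every round. Proposition 1 holds on every strongly connected digraph, but our analysis of $\mathcal Q(L)$ uses the two-way links. Removing that condition and finding the smallest word length that permits reconstruction remain open.

## References

[1] R. Olfati-Saber, J. A. Fax, and R. M. Murray, "Consensus and cooperation in networked multi-agent systems," *Proc. IEEE*, vol. 95, 2007.

[2] K. Teranishi, K. Kogiso, and T. Tanaka, "Faithful and privacy-preserving implementation of average consensus," arXiv:2503.09381, 2025.

[3] S. Sundaram and C. N. Hadjicostis, "Distributed function calculation and consensus using linear iterative strategies," *IEEE J. Sel. Areas Commun.*, vol. 26, 2008.

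[4] A. El Mrini, E. Cyffers, and A. Bellet, "Privacy attacks in decentralized learning," in *Proc. ICML*, 2024, arXiv:2402.10001.

[5] F. W. Dekker, Z. Erkin, and M. Conti, "Topology-based reconstruction prevention for decentralised learning," arXiv:2312.05248, 2023.

[6] A. B. Alexandru and G. J. Pappas, "Private weighted sum aggregation," *IEEE Trans. Control Netw. Syst.*, vol. 9, 2022.

[7] W. Yu, C. Ji, J. Bjerva, and Q. Li, "When topology betrays privacy: Lattice-based reconstruction attacks on secure aggregation in decentralized federated learning," arXiv:2609.08476, 2026.

[8] W. Wang and C.-X. Xu, "A sufficient condition for a family of graphs being determined by their generalized spectra," *European J. Combin.*, vol. 27, 2006.

[9] W. Wang and T. Yu, "Square-free discriminants of matrices and the generalized spectral characterizations of graphs," arXiv:1608.01144, 2016.

[10] A. Van Werde, "Exact cospectrality probabilities for uniform random matrices," arXiv:2602.00233, 2026.

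[11] Z. Xiang, "Almost all graphs are determined by their generalized spectrum," arXiv:2610.11047, 2026.

[12] T. Ekedahl, "An infinite version of the Chinese remainder theorem," *Comment. Math. Univ. St. Pauli*, vol. 40, 1991.

[13] M. Bhargava, "The geometric sieve and the density of squarefree values of invariant polynomials," arXiv:1402.0031, 2014.

[14] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, 1982.

[15] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

[16] C. D. Godsil and B. D. McKay, "Constructing cospectral graphs," *Aequationes Math.*, vol. 25, 1982.

[17] J.-P. Serre, "On the mod $p$ reduction of orthogonal representations," in *Lie Groups, Geometry, and Representation Theory*, Birkhäuser, 2018.

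[18] R. Kannan and A. Bachem, "Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix," *SIAM J. Comput.*, vol. 8, 1979.
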